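# The Optimal Approximation Ratio for Budgeted Cascades of Correlated LLMs, Offline and Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade sends a query to one large language model (LLM) after another and stops at the first satisfactory answer. We study how to answer as many queries as possible under a long-term budget when the models' failures are arbitrarily correlated and only the calls actually made are charged. We prove that, unless P = NP, the best ratio achievable in polynomial time is exactly
$$\alpha^*=1-e^{-\pi/(3\sqrt3)}\approx0.4537 .$$
A greedy cascade attains it, and any larger constant is NP-hard even with equal prices and a known query distribution. We also determine the optimal ratio when the algorithm receives any fixed multiple of the budget. We then show that online learning loses nothing in the ratio. Our algorithm starts without knowing the prices, observes only its own calls, faces adversarial queries and never overspends. Its $\alpha^*$-approximate regret against the best mixture of cascades in hindsight is logarithmic in the horizon.

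## 1 Introduction

LLMs differ widely in price and in the queries they can answer, so a service with a limited budget benefits from combining them. Dai, Li, Liu, Yu and Lui [1] formulate this as a combinatorial bandit problem with a long-term cost constraint. In their *Any Win Combination* (AWC) model, the selected LLMs are called in turn until one satisfies the user. Their algorithm C2MAB-V has $(1-1/e)$-approximate regret $\tilde O(\sqrt T)$ and vanishing budget violation.

That guarantee rests on three simplifications. First, the reward $1-\prod_k(1-\mu_k)$ treats failures as independent, although the errors of LLMs are substantially correlated [2]. Second, the budget is planned as if every selected model were called, although the purpose of a cascade is to avoid most of those calls [3]. Third, queries are i.i.d., although data drift is a main reason to learn online.

We remove all three simplifications and determine what an efficient algorithm can then guarantee. Our contributions are as follows.

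**Exact Approximation Threshold.** The optimal polynomial-time ratio is $\alpha^*=1-e^{-\pi/(3\sqrt3)}$. It is one point on an explicit trade-off between budget and reward, and we prove that the entire curve is tight (Theorems 1 and 3).

**Optimal Ratio under Adversarial Queries.** The *Paced Greedy Cascade* (PGC) attains $\alpha^*$ against an adaptive adversary, with cascade feedback, unknown prices and zero violation (Theorem 2). General adversarial bandits with knapsacks admit no constant ratio [4].

**Analysis of Cost and Reward.** We couple the greedy cascade to the benchmark through a damped harmonic oscillator. The classical factor 4 for min-sum set cover is its critical damping, and $\pi$ enters through the oscillating solutions below 4. A second inequality shows that spending evenly over time preserves $\alpha^*$, however unevenly the benchmark spends.

## 2 Related Work and Motivation

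### 2.1 Related Work

**Coverage and Min-Sum Set Cover.** If every listed model is charged, the problem becomes maximum coverage, whose threshold is $1-1/e$ [5]. If every query must be answered and cost is minimized, it becomes min-sum set cover, whose threshold is 4 by Feige, Lovász and Tetali [6]. The factor 4 extends to prediction cascades [7] and to the correlated Pandora's problem [8]. We use the same greedy order, and our reduction follows [6] in combining copies of a hard coverage instance at many scales. We know of no earlier sharp bound on reward under an expected-cost budget. For comparison, when the benchmark answers every query, the factor 4 gives ratio $1/4$ by running greedy on a quarter of the queries.

**Combinatorial Bandits and Budgets.** Cascading bandits [9] assume independent outcomes. Radlinski, Kleinberg and Joachims [10] and Streeter and Golovin [11] allow arbitrary dependence by running one bandit algorithm per position. We borrow this construction, together with the device in [11] of making a call with probability inversely proportional to its price. These works bound the length of the list or minimize cover time, and impose no budget across rounds. With such a budget, general adversarial problems have competitive ratio $\Omega(\log T)$ [4], and the ratio in [12] deteriorates with the per-round budget.

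**Multi-LLM Combination.** Abdelzaher et al. [13] optimize dependent cascades over a graph of exponential size. Liu et al. [14] minimize worst-case cost when only marginal success rates are known. Belloni, Chen and Wei [15] obtain $\tilde O(\sqrt T)$ regret for contextual cascades whose outputs are independent given the context.

### 2.2 Motivation

**Limitations of the Independence Assumption.** Take $2n$ models of unit price and a per-round budget of $n$. Half of the models answer the same fraction $2/n$ of the queries. The others answer disjoint fractions $1/n$. The product formula selects the first half, whose true reward is $2/n$, while the second half earns 1. Optimizing the product formula therefore gives no constant ratio.

**Difficulty of Paying per Call.** The cost of a cascade depends on the queries it meets. A fixed benchmark saves money in easy periods and spends it in hard ones. A learner does not know which periods lie ahead, so it cannot copy this behavior.

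## 3 Problem Formulation

**Online Learning Protocol.** Let $\mathcal K=\{1,\dots,K\}$ be the set of LLMs and $T$ the known horizon. In round $t$, an adversary who knows the past chooses a hidden vector $X_t\in\{0,1\}^K$. Here $X_{t,k}=1$ means that model $k$ would solve the query. The learner calls models one at a time and sees the outcome of each call. It stops at the first success or gives up earlier. Let $\mathrm{Rew}$ be the number of queries it solves.

**Statistically-Based Cost Model.** Each call to model $k$ incurs an observed charge in $[0,1]$. The charge is drawn, independently of the query and of the past, from an unknown distribution with mean $c_k>0$. We call $c_k$ the *price*. The budget is $\rho>0$ per round.

**Reward and Cost of a Cascade.** For a distribution $\mathcal D$ on $\{0,1\}^K$ and $S\subseteq\mathcal K$, put
$$u(S)=\Pr_{X\sim\mathcal D}[X_k=0\text{ for all }k\in S],\qquad c(S)=\sum_{k\in S}c_k .$$
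A *cascade* $\sigma=(k_1,\dots,k_m)$ is a possibly empty list of distinct models, with prefixes $S_j=\{k_1,\dots,k_j\}$. Its reward, expected cost and list price are
$$r(\sigma)=1-u(S_m),\qquad C(\sigma)=\sum_{j=1}^m c_{k_j}u(S_{j-1}),\qquad \tau(\sigma)=c(S_m).$$
Let $\mathrm{opt}(\mathcal D,b)$ be the maximum of $\sum_\sigma p_\sigma r(\sigma)$ over distributions $p$ on cascades with $\sum_\sigma p_\sigma C(\sigma)\le b$. We place no separate cap on the length of a cascade, which corresponds to $N=K$ in [1].

**Budget Violation and $\alpha$-Approximate Regret.** Let $\mathcal D_T$ be the empirical distribution of $X_1,\dots,X_T$, and put $\mathrm{OPT}_T=T\cdot\mathrm{opt}(\mathcal D_T,\rho)$. Define
$$R_\alpha(T)=\alpha\,\mathrm{OPT}_T-\mathrm{Rew},\qquad V(t)=\Big[\tfrac1t(\text{total charge in rounds }1,\dots,t)-\rho\Big]^+ .$$
The benchmark has to meet the budget only in expectation and only over the whole horizon.

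## 4 Algorithm Design

When the distribution and the prices are known, we use the following rule.

> **Algorithm 1: Greedy cascade with budget $b$.**
> Starting from $S=\emptyset$, repeatedly append a model $k\notin S$ that maximizes $(u(S)-u(S\cup\{k\}))/c_k$. If appending $k$ would raise the expected cost above $b$, include $k$ with the probability that makes the expected cost exactly $b$, and stop. Also stop when all models are listed.

PGC imitates this rule online in the local-cloud architecture of [1]. The cloud passes each query through a row of *slots*, each of expected charge at most $\delta$. The local server controls the number of slots.

Fix an integer $L\ge10$ and set
$$\varepsilon=\frac1L,\qquad M=KL,\qquad b=\frac{\rho}{(1+\varepsilon)^2},\qquad \delta=\frac bM,$$
$$\Lambda=\ln(13MKT^2),\qquad \Gamma=2KL^2\Lambda,\qquad H=\lceil120LM\Gamma\rceil .$$

> **Algorithm 2: Paced Greedy Cascade.**
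> 1. Make no calls for $H+\lceil3KL^2\Lambda/\rho\rceil$ rounds.
> 2. Estimate the prices (Section 4.1). Set the level $\ell=L$.
> 3. *Main phase.* Repeat the following *epoch* until round $T$.
>    - Set the balance $Q$ and all scores $s_{j,k}$ to 0.
>    - While $|Q|<HM$, pass the next query through slots $1,\dots,K\ell$, stopping at a success (Section 4.2). If $n_t$ slots were visited, add $M-n_t$ to $Q$.
>    - If $Q>0$ (an *up epoch*), set $\ell\leftarrow\min\{\ell+1,10L\}$. Otherwise (a *down epoch*), set $\ell\leftarrow\ell-1$.
>
> *Guard.* If a call is due in round $t$ and the total charge so far exceeds $\rho t-1$, halt permanently.

### 4.1 Procedures by Local Server

**Price Estimation.** For each $k$ in turn, call $k$ once per round until the number $n$ of these calls and their total charge $Y$ satisfy $\varepsilon Y+n\delta\ge L\Lambda$. Then set
$$\hat c_k=\frac{(1+\varepsilon)Y/n+\delta}{1-\varepsilon}\ \ge\ \delta .$$

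**Depth Control.** The budget pays for $M$ slot visits per round, and $Q$ records the surplus in the current epoch. Each round changes $Q$ by an amount in $[-9M,M]$. At level $L$ the balance cannot decrease, so $L\le\ell\le10L$ always. An unsolved query visits at least $M$ slots, so only solved queries increase $Q$. Consequently,
$$\text{every up epoch contains at least } H \text{ solved queries.}\tag{1}$$

### 4.2 Procedures by Scheduling Cloud

**Selection and Update in a Slot.** Each slot runs Exp3 [16]. When slot $j$ is visited, it draws a model $I$ with probabilities
$$p_k=(1-\varepsilon)\frac{e^{\varepsilon s_{j,k}}}{\sum_i e^{\varepsilon s_{j,i}}}+\frac\varepsilon K .$$
With probability $\delta/\hat c_I$ it calls $I$, unless $I$ has already failed on this query. If the call succeeds, it adds $\varepsilon/(Kp_I)$ to $s_{j,I}$.

**Lemma 1.** *Run PGC without the guard. With probability at least $1-1/T$, all of the following hold.*

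*(a) Every computed estimate satisfies $c_k\le\hat c_k\le(1+5\varepsilon)c_k+3\delta$.*

*(b) For every $n$, the first $n$ slot visits are charged at most $(1+\varepsilon)\delta n+L\Lambda$ in total.*

*(c) For every epoch, slot $j$ and model $k$, with sums over the rounds of that epoch that visit slot $j$,*
$$(1-3\varepsilon)\frac{\delta}{\hat c_k}\sum_tX_{t,k}\le\sum_t\mathbb I\{\text{slot }j\text{ solves query }t\}+\Gamma .$$

The proof is in Appendix B.1.

## 5 Performance Analysis

For $y>0$, let $\varphi\in(0,\pi/2)$ solve $y=2\varphi\tan\varphi$, and put
$$B(y)=4\sin^2\varphi .$$
The function $B$ increases continuously from 0 to 4. For $\beta>0$, let $y_\beta$ be the solution of $\max\{y,B(y)\}=\beta$, and define
$$\alpha(\beta)=1-e^{-y_\beta}.$$
The choice $\varphi=\pi/6$ gives $y=\theta:=\pi/(3\sqrt3)<1$ and $B(\theta)=1$. Hence $\alpha(1)=\alpha^*$. The proofs of the results below are in Appendix B.

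**Theorem 1 (Approximation Bound).** *For every distribution $\mathcal D$, all positive prices and all $\rho,\beta>0$, Algorithm 1 with budget $\beta\rho$ has reward at least $\alpha(\beta)\,\mathrm{opt}(\mathcal D,\rho)$.*

**Remark 1.** Some values of the curve are:

| $\beta$ | 1/2 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha(\beta)$ | 0.239 | 0.454 | $1-e^{-\pi/2}\approx0.792$ | $1-e^{-3}\approx0.950$ |

The two terms in $\max\{y,B(y)\}$ have separate origins. The term $y$ accounts for the queries that the benchmark fails on, and it reproduces the maximum coverage curve $1-e^{-\beta}$. The term $B(y)$ accounts for the queries that the benchmark solves, and its limit 4 is the min-sum set cover constant. At equal budgets the second term is the binding one.

**Theorem 2 (Regret and Violation Bound).** *PGC uses $O(K^2/\varepsilon)$ arithmetic operations per round and always has $V(t)=0$ for every $t\le T$. Against every adaptive adversary, with probability at least $1-1/T$,*
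$$\mathrm{Rew}\ \ge\ \Big(\alpha^*+\frac1{40K}-8\varepsilon\Big)\mathrm{OPT}_T-O\!\left(K^2\Big(\frac1{\varepsilon^5}+\frac1{\varepsilon^2\rho}\Big)\ln\frac{KT}{\varepsilon}\right).$$
*In particular, $L=320K$ gives $R_{\alpha^*}(T)\le O\big((K^7+K^4/\rho)\ln(2KT)\big)$.*

**Remark 2.** The regret bound of [1] contains the inverse probability of observing a whole cascade, which can be exponentially large. No such factor appears here. The ratio $1-1/e$ in [1] is larger than $\alpha^*$, but it concerns independent outcomes and a benchmark that pays for every selected model. Logarithmic approximate regret is possible because, for finite $K$, the greedy ratio exceeds $\alpha^*$ by at least $1/(40K)$. This margin absorbs the multiplicative losses of learning. We have not optimized the polynomial factors.

**Theorem 3 (Hardness).** *Let all prices equal 1.*

*(a) Fix a rational $\beta>0$ and any $\alpha>\alpha(\beta)$. Unless P = NP, no polynomial-time algorithm, given $\rho$ and an explicit $\mathcal D$, always finds a mixture of cascades with cost at most $\beta\rho$ and reward at least $\alpha\,\mathrm{opt}(\mathcal D,\rho)$.*

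*(b) Fix $\alpha>\alpha^*$ and $\nu>0$. Unless NP $\subseteq$ BPP, no online algorithm running in time $\mathrm{poly}(K,T)$ achieves both $\mathbb E R_\alpha(T)\le\mathrm{poly}(K)T^{1-\nu}$ and $\mathbb E V(T)\le\mathrm{poly}(K)T^{-\nu}$, even for i.i.d. queries and $\rho\ge1$.*

**Remark 3.** By Theorems 2 and 3, the threshold is the same for a known distribution and for adversarial queries with partial feedback. Our cost model does assume that charges are independent of the query. Some restriction of this kind is necessary.

**Proposition 1.** *If the charge of a call may depend arbitrarily on the query, then $\mathrm{opt}$ is NP-hard to approximate within any constant factor.*

## 6 Conclusion

Budgeted cascades of arbitrarily correlated models have approximation threshold $1-e^{-\pi/(3\sqrt3)}$. The same ratio can be learned from cascade feedback on adversarial queries without ever exceeding the budget. We leave open the exact threshold under an additional hard cap on the number of calls per query. We also leave open the case of structured query-dependent charges, such as a model's token price multiplied by the query's length.

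## References

[1] X. Dai, J. Li, X. Liu, A. Yu, J. C. S. Lui. Cost-effective online multi-LLM selection with versatile reward models. arXiv:2405.16587, 2024.

[2] E. Kim, A. Garg, K. Peng, N. Garg. Correlated errors in large language models. ICML, 2025.

[3] L. Chen, M. Zaharia, J. Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. TMLR, 2024.

[4] N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.

[5] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[6] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. Algorithmica, 2004.

[7] M. Streeter. Approximation algorithms for cascading prediction models. ICML, 2018.

[8] N. Bansal, Z. Huang, Z. Zhu. Optimal 4-approximation for the correlated Pandora's problem. arXiv:2509.17029, 2025.

[9] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

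[10] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[11] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.

[12] M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: The best of both worlds. ICML, 2022.

[13] T. Abdelzaher et al. Scheduling IDK classifiers with arbitrary dependences to minimize the expected time to successful classification. Real-Time Systems, 2023.

[14] I. Liu et al. The worst-case expected cost of asking language models in sequence. arXiv:2604.23577, 2026.

[15] A. Belloni, Y. Chen, Y. Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[17] W. Eastman, S. Even, I. Isaacs. Bounds for the optimal scheduling of n jobs on m processors. Management Science, 1964.

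[18] T. Ezra, M. Feldman, M. Schlesinger. On the (in)approximability of combinatorial contracts. ITCS, 2024; arXiv:2311.18425.

## Appendix A: Constraint and Reward Analysis

In this appendix the prices are arbitrary positive numbers, and $b$ is an arbitrary budget.

### A.1 The Greedy Envelope

For $v,R\in[0,1]$ and $b\ge0$, with $\min\emptyset=\infty$, define
$$z(v)=\min_{S:\,u(S)<v}\frac{c(S)\,v}{v-u(S)},\qquad \Psi(R)=\int_{1-R}^1z(v)\,dv,\qquad g_{\mathcal D}(b)=\sup\{R:\Psi(R)\le b\}.$$
The function $z$ is nonincreasing and at least $\min_kc_k$. Thus $\Psi$ is convex, and it is strictly increasing where finite. It follows that $g=g_{\mathcal D}$ is concave and nondecreasing, with $g(0)=0$ and $g\le1-u(\mathcal K)$.

For nonempty $S$, integrating $z(v)\le c(S)/(v-u(S))$ gives
$$g(b)\ge(1-u(S))\big(1-e^{-b/c(S)}\big).\tag{2}$$

**Lemma 2.** *Let $1=v_0\ge v_1\ge\dots\ge v_J$ and $d_1,\dots,d_J\ge0$ be real numbers such that*
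$$d_j\,(v_{j-1}-u(S))\le c(S)\,(v_{j-1}-v_j)\quad\text{for all } j \text{ and all } S\subseteq\mathcal K.\tag{3}$$
*Then $1-v_J\ge g(b)$ whenever $0\le b\le\sum_jd_jv_{j-1}$.*

*Proof.* If $v_J\le u(\mathcal K)$, use $g\le1-u(\mathcal K)$. Otherwise every $z(v_j)$ is finite, and (3) gives
$$d_jv_{j-1}\le z(v_{j-1})(v_{j-1}-v_j)\le\int_{v_j}^{v_{j-1}}z .$$
Summing gives $b\le\Psi(1-v_J)<\infty$, so $g(b)\le1-v_J$. ∎

### A.2 The Oscillator Coupling

Fix $y=2\varphi\tan\varphi>0$ and put $\omega=\frac12\cot\varphi$. For $x\in[0,2y]$, so that $\omega x\in[0,2\varphi]$, define
$$U(x)=e^{-x/2}\frac{\cos(\omega x-\varphi)}{\cos\varphi},\qquad W(x)=e^{-x/2}\frac{\sin(2\varphi-\omega x)}{\sin2\varphi}.$$
Then $U>0$ and $U-W=e^{-x/2}\sin(\omega x)/\sin2\varphi\ge0$. Differentiation gives
$$U'=-(U-W),\qquad W'=-U/B(y).\tag{4}$$
So $U$ decreases from 1 to $e^{-y}$, while $W$ decreases from 1 to 0. These functions will represent the unsolved mass of greedy and of the benchmark, respectively. Eliminating $W$ gives $U''+U'+U/B=0$, which is critically damped at $B=4$.

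Fix a cascade $\sigma$ of length $m$. Write $u_j=u(S_j)$, $\tau_j=c(S_j)$ and $\Delta_j=u_{j-1}-u_j$, and abbreviate $u=u_m$, $\tau=\tau_m$, $r=1-u$. The cost splits between failed and solved queries:
$$C(\sigma)=F+D,\qquad F=u\tau,\qquad D=\sum_j\tau_j\Delta_j .$$

**Lemma 3.** *For every $y>0$,*
$$\Psi\big(r(1-e^{-y})\big)\le yF+B(y)\frac K{K+1}D .$$

*Proof.* Assume $r>0$, since otherwise the left side is 0. Put $\zeta(v)=z(v)/v$. The left side equals
$$u\int_{u+re^{-y}}^1\zeta(v)\,dv+\int_{u+re^{-y}}^1(v-u)\zeta(v)\,dv .$$
Since $\zeta(v)\le\tau/(v-u)$, the first term is at most $u\tau y=yF$.

Let $\psi$ be the largest convex function on $[u,1]$ with $\psi(u_j)\le\tau_j$ for $0\le j\le m$. It is nonnegative and $\psi(1)=0$, so it is nonincreasing. For $v>u$, the affine function $w\mapsto\zeta(v)(v-w)$ is at most $\tau_j$ at each $u_j$. Hence
$$\zeta(v)(v-w)\le\psi(w)\qquad\text{for all } w\in[u,1].$$
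Substitute $v=u+rU(x)$ and $w=u+rW(x)$. By (4), $dv=-(v-w)\,dx$ and $(v-u)\,dx=-B(y)\,dw$. The second term therefore equals
$$\int_0^{2y}(v-u)\,\zeta(v)(v-w)\,dx\ \le\ B(y)\int_u^1\psi(w)\,dw .$$

It remains to show $\int_u^1\psi\le KD/(K+1)$. We use an estimate familiar from scheduling [17]. Let $a_j=\psi(u_j)-\psi(u_{j-1})\ge0$. For $i\le j$, convexity gives $a_i\Delta_j\le a_j\Delta_i$, so
$$a_i\Delta_j\le\sqrt{a_i\Delta_i\,a_j\Delta_j}\le\tfrac12(a_i\Delta_i+a_j\Delta_j).$$
Thus $P:=\sum_j\psi(u_j)\Delta_j=\sum_{i\le j}a_i\Delta_j$ is at most $\frac{m+1}2\sum_ja_j\Delta_j$. Also $P\le D$. Since $\psi$ lies below its chords,
$$\int_u^1\psi\le P-\frac12\sum_ja_j\Delta_j\le\frac m{m+1}P\le\frac K{K+1}D .\qquad∎$$

### A.3 Even Spending Preserves the Ratio

Put
$$\alpha_K=\alpha^*+\frac1{40K},\qquad \gamma_0=\frac{(1+2\theta)e^{-\theta}}3,\qquad \chi(y)=e^{-\theta}-e^{-y},\qquad \bar g=\min\Big\{g,\frac9{10}\Big\}.$$
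We use the numerical bounds $\alpha_K<0.479$, $0.402<\gamma_0<0.403$, $\chi(1)>0.17$ and $\chi(2)>0.41$.

**Lemma 4.** *For $0<y\le2$, we have $\chi(y)\ge\gamma_0\,(1-1/B(y))$.*

*Proof.* The difference of the two sides vanishes at $y=\theta$. Its derivative is $(B'/B^2)(h-\gamma_0)$, where
$$h(y)=\frac{e^{-y}B(y)^2}{B'(y)}=y^2e^{-y}\left[\Big(\frac{\sin\varphi}\varphi\Big)^2+\frac{\tan\varphi}\varphi\right].$$
Substitution gives $h(\theta)=\gamma_0$, so it suffices to show that $h$ is increasing on $(0,2]$. The factor $y^2e^{-y}$ is increasing there. The derivative of $\tan\varphi/\varphi$ is at least $2\varphi/3$, by the power series of the tangent. Also
$$\Big(\frac{\sin\varphi}{\varphi}\Big)^2=2\int_0^1(1-s)\cos(2\varphi s)\,ds$$
has derivative at least $-8\varphi\int_0^1s^2(1-s)\,ds=-2\varphi/3$. Hence the bracket is nondecreasing. ∎

The next lemma bounds $\bar g$ from below by a function that is affine in $\mathcal D$. Its multiplier $\gamma$ does not depend on $\mathcal D$, which will let us average over periods with different queries.

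**Lemma 5.** *For every cascade $\sigma$ and every $b>0$ there is $\gamma\in[0,\gamma_0]$, depending only on $\tau(\sigma)/b$ and $K$, such that for every $\mathcal D$,*
$$\bar g_{\mathcal D}(b)\ge\alpha_K\,r(\sigma)+\gamma\,\big(1-C(\sigma)/b\big).$$

*Proof.* The right side is at most $\alpha_K+\gamma_0<9/10$, so it suffices to bound $g$. Scale the prices so that $b=1$, and write $R=g(1)$.

If $\tau\le3/2$, take $\gamma=0$. Then (2) gives $R\ge(1-e^{-2/3})r\ge0.486\,r\ge\alpha_Kr$.

Now let $\tau>3/2$, and take $\gamma=(1-\frac1{6K})\gamma_0$. If $r=0$, then $C(\sigma)=\tau>1$ and the claim is trivial. So assume $r>0$. Note that $u\le2F/3$.

**Step 1: A bound with slope $\gamma_0$.** With $D'=KD/(K+1)$, we claim that
$$R\ge\alpha^*r+\gamma_0(1-F-D').\tag{5}$$
If $R\ge r(1-e^{-2})$, then $R-\alpha^*r\ge r\chi(2)\ge\gamma_0(1-u)\ge\gamma_0(1-F)$, and (5) holds.

Otherwise $R=r(1-e^{-y})$ for some $y\in(0,2)$, because $R>0$ by (2). For $y'>y$ we have $\Psi(r(1-e^{-y'}))>1$. Apply Lemma 3 and let $y'\downarrow y$. With $B=B(y)$, this gives $D'\ge(1-yF)^+/B$. It therefore suffices to prove
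$$(1-u)\chi(y)\ge\gamma_0\Big(1-F-\frac{(1-yF)^+}B\Big).\tag{6}$$

*Case $y\le1$.* Here $\varphi<\pi/4$, so $B/y=\sin(2\varphi)/\varphi\ge1$. Hence $F(B-y)\ge u(B-y)\ge u(B-1)$. This rearranges to
$$(1-u)(1-1/B)\ge1-F-(1-yF)/B,$$
and Lemma 4 gives (6).

*Case $1<y<2$.* Here $\chi(y)>0$, so (6) is trivial if $F\ge1$. For $F\in[0,1]$, replace $u$ by its upper bound $2F/3$. Both sides are then affine in $F$ on $[0,1/y]$ and on $[1/y,1]$, so three points need checking.

- At $F=0$, the inequality is Lemma 4.
- At $F=1$, the right side is 0.
- At $F=1/y$, it reads $(y-\frac23)\chi(y)\ge\gamma_0(y-1)$.

For the last point put $s=y-1$. Concavity of $\chi$ and the AM–GM inequality give
$$(s+\tfrac13)\chi(1+s)\ge(s+\tfrac13)(0.17+0.24s)\ge\big(0.25+2\sqrt{0.0136}\big)s\ge\gamma_0s .$$
This proves (5).

**Step 2: The margin $1/(40K)$.** Let $S$ be the longest prefix of $\sigma$ with $c(S)\le1$. On a query solved by $\sigma$ but not by $S$, the cascade $\sigma$ pays more than 1. Such queries have probability at most $D$, so $1-u(S)\ge r-D$. By (2), or trivially if $S$ is empty,
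$$R\ge(1-1/e)(r-D).\tag{7}$$
Average (5) and (7) with weights $1-\frac1{6K}$ and $\frac1{6K}$, and use $F+D'=C(\sigma)-D/(K+1)$. The coefficient of $1-C(\sigma)$ is $\gamma$. The coefficient of $r$ is $\alpha^*+\chi(1)/(6K)\ge\alpha_K$. The remaining coefficient of $D$ is
$$\frac{\gamma}{K+1}-\frac{1-1/e}{6K}\ge0,$$
because $\gamma\ge1/3$. ∎

**Lemma 6.** *If $\mathcal D=\sum_iq_i\mathcal D_i$ is a finite mixture of distributions, then*
$$\sum_iq_i\,\bar g_{\mathcal D_i}(b)\ge\alpha_K\,\mathrm{opt}(\mathcal D,b).$$

*Proof.* Let $p$ attain $\mathrm{opt}(\mathcal D,b)$. Let $r_\sigma$ and $b_\sigma$ be the reward and cost of $\sigma$ under $\mathcal D$. For nonempty $\sigma$, apply Lemma 5 with budget $b_\sigma$ to each $\mathcal D_i$. The multiplier is the same for all $i$, and the costs average to $b_\sigma$. Hence
$$\sum_iq_i\,\bar g_{\mathcal D_i}(b_\sigma)\ge\alpha_Kr_\sigma .$$
This also holds for the empty cascade. Each $\bar g_{\mathcal D_i}$ is concave and nondecreasing, and $\sum_\sigma p_\sigma b_\sigma\le b$. So $\bar g_{\mathcal D_i}(b)\ge\sum_\sigma p_\sigma\bar g_{\mathcal D_i}(b_\sigma)$. Combining the two inequalities proves the lemma. ∎

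## Appendix B: Proof Appendix

### B.1 Proof of Lemma 1

We apply Lemma 8 (Appendix B.6) at most $2K+1+10MKT\le13MKT$ times. Each application fails with probability at most $e^{-\Lambda}$, so the total failure probability is at most $1/T$.

(a) Lemma 8 gives $(1-\varepsilon)nc_k-L\Lambda\le Y\le(1+\varepsilon)nc_k+L\Lambda$ for all $n$. When estimation stops, $L\Lambda\le\varepsilon Y+n\delta$. Hence
$$(1-\varepsilon)c_k\le(1+\varepsilon)Y/n+\delta,\qquad(1-\varepsilon)Y/n\le(1+\varepsilon)c_k+\delta .$$
Therefore
$$c_k\le\hat c_k\le\frac{(1+\varepsilon)^2c_k+2\delta}{(1-\varepsilon)^2},$$
which implies (a) since $\varepsilon\le1/10$.

(b) Apply Lemma 8 to the charges of successive slot visits. Under (a), each has conditional mean at most $\sum_kp_k\delta c_k/\hat c_k\le\delta$.

(c) Fix an epoch number, a slot $j$ and a model $k$. At each visit, the increment of $s_{j,k}$ lies in $[0,1]$ and has conditional mean $(\varepsilon/K)\delta X_{t,k}/\hat c_k$. This remains true if $k$ has already failed on the query, since then $X_{t,k}=0$. By Lemma 8, the final score satisfies
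$$s_{j,k}\ge(1-\varepsilon)\frac{\varepsilon\delta}{K\hat c_k}\sum_tX_{t,k}-L\Lambda .$$
We have $e^{\varepsilon x}\le1+\varepsilon(1+\varepsilon)x$ on $[0,1]$, and model $I$ carries at most a fraction $p_I/(1-\varepsilon)$ of $\sum_ie^{\varepsilon s_{j,i}}$. So each success multiplies this sum by at most $1+\frac{\varepsilon^2(1+\varepsilon)}{K(1-\varepsilon)}$. After $n$ successes,
$$\varepsilon s_{j,k}\le\ln K+\frac{\varepsilon^2(1+\varepsilon)}{K(1-\varepsilon)}\,n .$$
Combine the two bounds, using $\ln K\le\Lambda$ and $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. ∎

### B.2 Proof of Theorem 1

Let $v_j$ be the probability that a query is unsolved after step $j$ of Algorithm 1. Let $d_j$ be the price of the $j$-th model, multiplied by its inclusion probability.

Before step $j$, the marginal gains of the models in any set $S$ sum to at least $v_{j-1}-u(S)$. The greedy choice has the largest gain per unit price, so (3) holds. Either $\sum_jd_jv_{j-1}=\beta\rho$, or all models are included and the reward is $1-u(\mathcal K)$. In both cases the reward is at least $g(\beta\rho)$, by Lemma 2 and the bound $g\le1-u(\mathcal K)$.

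Lemma 3 with $y=y_\beta$ gives $g(\beta C(\sigma))\ge\alpha(\beta)r(\sigma)$ for every cascade $\sigma$. For an optimal mixture $p$, monotonicity and concavity yield
$$g(\beta\rho)\ge\sum_\sigma p_\sigma\, g(\beta C(\sigma))\ge\alpha(\beta)\,\mathrm{opt}(\mathcal D,\rho).\qquad∎$$

### B.3 Proof of Theorem 2

A round visits at most $10KL$ slots, and each visit takes $O(K)$ operations. Charges are at most 1, so the guard ensures $V(t)=0$.

We analyze the unguarded run on the event of Lemma 1. The rest of the proof is deterministic, so it applies to adaptive adversaries. Let $T_0$ be the number of rounds before the main phase. Then
$$T_0\le H+\lceil3KL^2\Lambda/\rho\rceil+K\lceil L\Lambda/\delta\rceil=O(K^2L^4\Lambda+K^2L^2\Lambda/\rho).$$
If the main phase is never reached, then $\mathrm{OPT}_T\le T_0$ and the reward bound is trivial. Assume from now on that $T'=T-T_0>0$.

**Step 1: The guard is never triggered.** Price estimation is charged at most $K(L^2\Lambda+1)$.

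Consider the first $t'$ rounds of the main phase. The number of slot visits is $Mt'$ minus the sum of the balances of all epochs so far. Up epochs have balance at least $HM$, down epochs at least $-(H+9)M$, and an unfinished epoch at least $-HM$. There are no more down epochs than up epochs, and by (1) there are at most $t'/H$ up epochs. So the number of visits is at most
$$Mt'(1+9/H)+HM\le(1+\varepsilon)Mt'+HM .$$
By Lemma 1(b), the total charge is at most
$$K(L^2\Lambda+1)+\rho t'+\rho H+L\Lambda\ \le\ \rho t'+\rho H+3KL^2\Lambda-1 .$$
The idle rounds provide a reserve of at least $\rho H+3KL^2\Lambda$. Hence the total charge stays at most $\rho t-1$ during both estimation and the main phase. The guarded and unguarded runs therefore coincide.

**Step 2: Group the epochs.** Moves from level $\ell$ to $\ell+1$ alternate with moves back, starting with an upward move. We can therefore partition the main phase into groups of three kinds.

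- A *pair* is a down epoch at level $\ell+1$, together with the latest earlier up epoch at level $\ell$.
- A *saturated* group is an up epoch at level $10L$.
- A *single* is any remaining up epoch, or the unfinished last epoch if it is nonempty.

There are at most $9L+1$ singles. Every group other than the unfinished epoch contains an up epoch. By (1), there are at most $\mathrm{Rew}/H+1$ groups.

For a group $G$, let $n_G$ be its number of rounds and $\mathrm{Rew}_G$ its reward. Let $g_G$ be the envelope of its empirical query distribution *with prices $\hat c$*.

In a saturated group, an unsolved query visits $10M$ slots, while the average number of visits is below $M$. Hence
$$\mathrm{Rew}_G\ge\tfrac9{10}n_G\ge n_G\,\bar g_G(b).\tag{8}$$

**Step 3: Pairs and singles behave like greedy with budget $b$.** Fix a pair or a single. Let it have $n=n_G$ rounds and lowest level $\ell$, and put $J=K\ell\le10M$. Let $f_j$ be the fraction of its queries still unsolved after the first $j$ slots. The number of visits to slots $1,\dots,J$ is $n\sum_{j\le J}f_{j-1}$.

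A single has balance at most $(H+1)M$. A pair has total balance at most $M$, and $M\le\varepsilon nM$ because $n\ge H\ge L$. A pair also makes at most $Kn=\varepsilon nM$ visits beyond slot $J$. In both cases,
$$\delta\sum_{j=1}^Jf_{j-1}\ge b\Big(1-2\varepsilon-\frac{H+1}n\,\mathbb I\{G\text{ is a single}\}\Big).\tag{9}$$

Fix $S\subseteq\mathcal K$, and let $u(S)$ refer to the empirical distribution of $G$. Among the queries that visit slot $j$, at least $n(f_{j-1}-u(S))$ can be solved by some model in $S$. Multiply Lemma 1(c) by $\hat c_k$, and sum over $k\in S$ and over the one or two epochs of $G$. This gives
$$(1-3\varepsilon)\delta\,(f_{j-1}-u(S))\le\hat c(S)\,\big(f_{j-1}-f_j+2\Gamma/n\big).$$
Thus $v_j=f_j-2j\Gamma/n$ and $d_j=(1-3\varepsilon)\delta$ satisfy (3).

Since $\delta\sum_{j\le J}2(j-1)\Gamma/n\le100bM\Gamma/n$, inequality (9) gives $\sum_jd_jv_{j-1}\ge\lambda b$, where
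$$\lambda=1-5\varepsilon-\frac{100M\Gamma+(H+1)\,\mathbb I\{G\text{ is a single}\}}n .$$
If $\lambda\ge0$, Lemma 2 and concavity give $1-v_J\ge g_G(\lambda b)\ge\lambda g_G(b)$. If $\lambda<0$, then $1-v_J\ge\lambda g_G(b)$ holds trivially. Moreover, $n(1-v_J)\le\mathrm{Rew}_G+20M\Gamma$ and $\bar g_G\le g_G\le1$. Hence
$$\mathrm{Rew}_G\ge(1-5\varepsilon)\,n_G\,\bar g_G(b)-120M\Gamma-(H+1)\,\mathbb I\{G\text{ is a single}\}.\tag{10}$$

**Step 4: Sum over the groups.** Add (8) and (10) over all groups. Since $120M\Gamma\le\varepsilon H$, the counts in Step 2 give
$$(1+\varepsilon)\mathrm{Rew}\ge(1-5\varepsilon)\sum_Gn_G\,\bar g_G(b)-(9L+2)(H+1).\tag{11}$$
Let $\mathcal D'$ be the empirical distribution of the main phase, and let $\widehat{\mathrm{opt}}$ denote the optimum with prices $\hat c$. By Lemma 6,
$$\sum_Gn_G\,\bar g_G(b)\ge\alpha_KT'\,\widehat{\mathrm{opt}}(\mathcal D',b).\tag{12}$$

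**Step 5: Return to the original benchmark.** Take a mixture attaining $\mathrm{OPT}_T$. It earns at least $(\mathrm{OPT}_T-T_0)^+$ in the main phase. By Lemma 1(a), its total cost there with prices $\hat c$ is at most
$$(1+5\varepsilon)\rho T+3K\delta T\le(1+8\varepsilon)\rho T .$$
Use this mixture with probability $\frac{bT'}{(1+8\varepsilon)\rho T}\ge(1-10\varepsilon)\frac{T'}T$, and use the empty cascade otherwise. The result is feasible for $\widehat{\mathrm{opt}}(\mathcal D',b)$. Hence
$$T'\,\widehat{\mathrm{opt}}(\mathcal D',b)\ge(1-10\varepsilon)\mathrm{OPT}_T-2T_0.\tag{13}$$
Combining (11)–(13) and using $\alpha_K<1/2$, we obtain
$$\mathrm{Rew}\ge(\alpha_K-8\varepsilon)\mathrm{OPT}_T-T_0-(9L+2)(H+1).$$
Since $H=O(K^2L^4\Lambda)$, this is the stated bound. ∎

### B.4 Proof of Theorem 3

We use the following form of Feige's theorem [5].

**Lemma 7** ([18, Proposition 3.2]). *Fix $\eta\in(0,1/e)$. Given a finite set system and a positive integer $\kappa$, it is NP-hard to distinguish between the following cases.*

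- *YES: some $\kappa$ sets cover the universe.*
- *NO: for every $\xi\ge0$, any $\xi\kappa$ sets leave at least a fraction $e^{-\xi}-\eta$ of the universe uncovered.*

The cited statement has $\xi$ bounded by an arbitrary constant greater than 1. We take this constant to be $\ln(1/\eta)$, beyond which the NO condition is vacuous.

Below, elements are queries, sets are models, and a model solves the elements of its set. Put $y=y_\beta$, so that $B(y)=\beta$ or $y=\beta$. Steps 1–3 treat the case $B(y)=\beta$, which includes $\beta=1$.

**Step 1: Build the instance from the oscillator.** Take $U$ and $W$ from Appendix A.2. Put $a(x)=e^x(U(x)-W(x))$ and $\tau_0=e^y$. By (4), $a'=e^xU/\beta>0$ on $[0,2y]$. Also $a(0)=0$ and $a(2y)=\tau_0$.

For $x>2y$, set $W(x)=0$, $a(x)=\tau_0$ and $U(x)=\tau_0e^{-x}$. For $x\ne2y$ we then have
$$U=W+e^{-x}a,\qquad U'=-e^{-x}a,\qquad W'=-e^{-x}a'.$$
Moreover $(e^xU)'=e^xW\ge0$, so $e^xU(x)\le\tau_0$ for all $x$. Define
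$$\rho_0=\int_0^{2y}Wa'\,dx=\frac1\beta\int_0^{2y}Ua\,dx,$$
where the equality follows by integration by parts.

Fix a large integer $n$, and choose $0=x_0<\dots<x_n=2y$ with $a(x_i)=i\tau_0/n$. Take $n$ disjoint copies of the set system. Spread probability $W(x_{i-1})-W(x_i)$ uniformly over the elements of copy $i$. Give every model the price $\tau_0/(n\kappa)$, and set $\rho=\rho_0+\tau_0/n$.

In the YES case, list the covers of copies $1,\dots,n$ in this order. This cascade solves every query. Its cost is at most $\frac{\tau_0}n\sum_iW(x_{i-1})\le\rho$, so $\mathrm{opt}(\mathcal D,\rho)=1$.

**Step 2: Bound every set in the NO case.** Let $S$ contain $\xi_i\kappa$ models of copy $i$, and put $\xi(s)=\xi_i$ on $[x_{i-1},x_i)$. Then
$$c(S)=\int_0^{2y}\xi(s)a'(s)\,ds,\qquad u(S)+\eta\ge\int_0^{2y}e^{-s-\xi(s)}a'(s)\,ds .$$
For fixed $x\ge0$, the function $\xi\mapsto e^{-s-\xi}+e^{-x}\xi$ is minimized over $\xi\ge0$ at $\xi=(x-s)^+$. Integrate against $a'$, and write $A(x)=\int_0^xa$. This gives
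$$u(S)+\eta+e^{-x}c(S)\ge e^{-x}a(x)+W(x)+e^{-x}A(x)=U(x)+e^{-x}A(x).$$
Therefore
$$c(S)\le A(x)\quad\Longrightarrow\quad u(S)\ge U(x)-\eta.\tag{14}$$

**Step 3: Bound every mixture in the NO case.** Let $\sigma$ have list price $A(x)$, and put $x^*=\min\{x,\ln(\tau_0/\eta)\}$. Then
$$r(\sigma)\le1-U(x^*)+\eta .$$
This follows from (14) if $x^*=x$, and from $U(x^*)\le\eta$ otherwise.

While the cumulative list price runs over $(c(S_{j-1}),c(S_j)]$, expected cost accrues at rate $u(S_{j-1})$. Parametrize the cumulative list price as $A(s)$ and apply (14). This gives
$$C(\sigma)\ge\int_0^{x^*}(U(s)-\eta)\,a(s)\,ds .$$
Since $a\le\tau_0$, it follows that
$$r(\sigma)-\frac{C(\sigma)}{\tau_0}\le\Phi(x^*)+\eta(1+x^*),\qquad\text{where }\ \Phi(x)=1-U(x)-\frac1{\tau_0}\int_0^xUa .$$
Now $\Phi'=e^{-x}a\,(1-e^xU/\tau_0)$ is nonnegative and vanishes for $x\ge2y$. Hence $\Phi\le\Phi(2y)=\alpha(\beta)-\beta\rho_0/\tau_0$. Averaging over any mixture of cost at most $\beta\rho$ yields
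$$\mathrm{opt}(\mathcal D,\beta\rho)\le\alpha(\beta)+\frac\beta n+\eta\Big(1+\ln\frac{\tau_0}\eta\Big).$$
The right side is arbitrarily close to $\alpha(\beta)$ for suitable constants $n$ and $\eta$.

Finally, rescale the prices to 1. The budget becomes a constant multiple of $\kappa$, and it is at least 1. This multiple and the $n$ masses do not depend on the input. Replace the masses by rationals that sum to 1 and lie within a factor $1\pm\eta$ of them. Raise the multiple to a rational, by a factor between $1+\eta$ and $1+2\eta$. Every reward and cost changes by a factor within $1\pm\eta$. So the YES value stays 1, and the NO bound changes by $O(\eta)$. The reduction has polynomial size, which proves (a) when $B(y)=\beta$.

**Step 4: The case $y=\beta$.** Take one copy of the set system, with total probability $\eta$. Put the remaining probability on a query that no model solves. Use unit prices and $\rho=\kappa$.

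In the YES case, $\mathrm{opt}(\mathcal D,\rho)=\eta$. In the NO case, a cascade of $\xi\kappa$ models costs at least $(1-\eta)\xi\kappa$ and earns at most $\eta(1-e^{-\xi}+\eta)$. Jensen's inequality gives
$$\mathrm{opt}(\mathcal D,\beta\rho)\le\eta\big(1-e^{-\beta/(1-\eta)}+\eta\big).$$
Taking $\eta$ small completes the proof of (a).

**Step 5: Online algorithms.** Use the unit-price instance for $\beta=1$, with NO value at most some constant $\alpha'<\min\{\alpha,1\}$. Simulate the online algorithm on i.i.d. queries from $\mathcal D$.

Until it stops in a round, the algorithm sees only failures. Its action is therefore a random cascade independent of the current query. The average action is a mixture of cost at most $\rho+\mathbb EV(T)$. The function $\mathrm{opt}(\mathcal D,\cdot)$ is concave and nonnegative, and $\rho\ge1$. So in the NO case,
$$\mathbb E\,\mathrm{Rew}/T\le\alpha'\,(1+\mathbb EV(T)).$$

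In the YES case, the covering cascade solves every query. The expected excess of its empirical cost over $\rho$ is at most $K/\sqrt T$. Mixing it with the empty cascade gives $\mathbb E\,\mathrm{OPT}_T/T\ge1-K/\sqrt T$. Hence
$$\mathbb E\,\mathrm{Rew}/T\ge\alpha\,(1-K/\sqrt T)-\mathbb ER_\alpha(T)/T .$$

For some $T=\mathrm{poly}(K)$, the two bounds are separated by a positive constant. Averaging constantly many simulations then decides the problem of Lemma 7 with bounded error. This proves (b). ∎

### B.5 Proof of Proposition 1

Take an instance of Lemma 7 with $n$ elements, each of probability $\eta/n$. Charge 1 for every call to a set. Add a query $q_0$ of probability $1-\eta$ that only a new model solves. The new model charges 1 on $q_0$ and $\lceil(n\kappa/\eta)\ln(1/\eta)\rceil$ on every element. Let $\rho=\kappa+1$. All charges can be rescaled into $[0,1]$.

In the YES case, a cover followed by the new model is feasible and earns 1.

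In the NO case, every cover has at least $\kappa\ln(1/\eta)$ sets. A cascade containing the new model either lists a cover before it or calls it on some element. Either way, the cascade costs at least $(1-\eta)\kappa\ln(1/\eta)$. Cascades without the new model earn at most $\eta$. So every feasible mixture earns at most
$$\eta+\frac2{(1-\eta)\ln(1/\eta)},$$
which tends to 0 with $\eta$. ∎

### B.6 Technical Inequalities

**Lemma 8.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ given the past. Let $\varepsilon\in(0,1]$ and $\Lambda>0$. Each of the following inequalities holds simultaneously for all $n$ with probability at least $1-e^{-\Lambda}$:*
$$\sum_{i\le n}Z_i\le(1+\varepsilon)\sum_{i\le n}\mu_i+\frac\Lambda\varepsilon,\qquad \sum_{i\le n}Z_i\ge(1-\varepsilon)\sum_{i\le n}\mu_i-\frac\Lambda\varepsilon .$$

*Proof.* This is standard. Since $e^{\pm\varepsilon Z}\le1+(\pm\varepsilon+\varepsilon^2)Z$ on $[0,1]$, the processes
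$$\exp\Big(\sum_{i\le n}\big(\pm\varepsilon Z_i-(\pm\varepsilon+\varepsilon^2)\mu_i\big)\Big)$$
are nonnegative supermartingales starting at 1. By Ville's inequality, each ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. ∎
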